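\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\Es}{\mathrm{Err}_{\mathrm{supp}}}
\newcommand{\Ed}{\mathrm{Err}_{\mathrm{dim}}}

\title{Nonlinear Robust PCA at the Global Minima\\ of the Variational Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
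The main theorem of Dai, Wang, Aston, Hua and Wipf states that a variational autoencoder (VAE) with an affine decoder mean solves robust PCA at its global minima. They conjectured that deep decoders do the same for nonlinear manifolds. We prove such a theorem for generic data and a class of decoders that contains all polynomial maps of a given degree and all bounded-weight $\tanh$ networks of a given size. The decoder may be overparameterized, the manifold dimension $r$ is unknown, and the outlier locations may be adversarial, provided that every $r+1$ coordinates are jointly clean in enough samples. As the variance floor tends to zero, every near-minimizer identifies the outliers and the dimension on all samples with at least $r+1$ clean entries, up to a total number of errors that is independent of the sample size. The learned decoder also inherits the equations of the manifold, which restores the corrupted values whenever those equations determine them. For fixed ambient dimension and polynomial degree, the error bound is linear in the number of decoder parameters. Examples show that some errors are unavoidable, that the uniqueness hypothesis of the affine theorem no longer suffices, and that a single ReLU unit can invalidate the conclusion.
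\end{abstract}

\section{Introduction}

Let $X=\{x_i\}_{i=1}^n$ be a collection of points in $\R^d$. A Gaussian VAE \cite{KW,RMW} describes them with a latent variable $z\in\R^\kappa$ having prior $\gamma=\mathcal N(0,I)$, a decoder $\mathcal N(f(z),\mathrm{diag}[\sigma_j^2(z)])$, and an encoder that assigns a distribution $q_i=\mathcal N(\mu_i,\Sigma_i)$ to sample $i$. Up to an additive constant, its cost is
\begin{equation}\label{eq:cost}
\cL=\sum_i\cL_i,\qquad
\cL_i=\KL[q_i\|\gamma]+\E_{q_i}\sum_{j=1}^d\left[\frac{(x_{ij}-f_j(z))^2}{2\sigma_j^2(z)}+\log\sigma_j(z)\right].
\end{equation}
To keep the cost bounded below, one imposes a floor $\sigma_j^2\ge\alpha$, $\Sigma_i\succeq\alpha I$, and studies small $\alpha>0$.

Dai et al.\ \cite{Dai} connected \eqref{eq:cost} with robust PCA (RPCA) \cite{Candes,Chandra}, the problem
\begin{equation}\label{eq:rpca}
\min_{L,S}\ n\cdot\mathrm{rank}[L]+\|S\|_0\quad\text{subject to }X=L+S.
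\end{equation}
Their main theorem takes $f(z)=Wz$ and assumes that \eqref{eq:rpca} has a unique solution. It states that at a global minimum, $W$ spans the column space of $L$ and the decoder variances mark the support of $S$. For deep decoders they formulated hypotheses and tested them numerically. These predict that outliers are removed, surplus latent dimensions are pruned, and encoder variances vanish along the dimensions that remain.

Later theory for nonlinear decoders has concentrated on uncorrupted data. Building on \cite{DW}, Zheng et al.\ \cite{Zheng} showed that minimizers of the population cost, with a scalar decoder variance, have the correct number of active dimensions. Lu et al.\ \cite{Lu} treat unions of manifolds using a modified cost. Koehler et al.\ \cite{Koehler} showed that driving the cost to $-\infty$ does not by itself force the decoder onto the data manifold. Outside the VAE literature, Lyu et al.\ \cite{Lyu} give a convex method for manifolds with sparse errors. Its guarantee assumes random error locations and incoherent tangent spaces, and contains a curvature term. We know of no earlier recovery theorem for a VAE with a nonlinear decoder and gross corruptions.

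The obstacle is a tie. Marking an entry as an outlier costs $\frac12\log(1/\alpha)$ to leading order, and so does reproducing it with a spare latent coordinate. An affine decoder that activates a coordinate pays for it on every sample, which breaks the tie. A nonlinear decoder might activate it only where it is needed. We show that analytic decoders cannot do this cheaply. Our contributions are as follows.
\begin{enumerate}
\item For polynomial and deep analytic decoders, we prove that near-minimizers of \eqref{eq:cost} recover the outlier supports and the manifold dimension from finitely many generic samples, with a number of errors that does not grow with $n$. They also recover the equations of the manifold at an explicit rate in $\alpha$.
\item We show what the passage to nonlinear decoders necessarily costs. Some errors must occur, uniqueness in \eqref{eq:rpca} cannot replace genericity, and ReLU decoders can have near-minimizers that detect no outliers at all.
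\end{enumerate}

Section~\ref{sec:main} presents the main result. Section~\ref{sec:affine} returns to affine decoders, where no sample is exceptional. Section~\ref{sec:degen} gives the counterexamples, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\medskip\noindent\textbf{Notation:} Throughout,
\[
\delta=\sqrt\alpha,\qquad t=\log(1/\delta),\qquad R=t^{3/4},\qquad \cB=\{z\in\R^\kappa:\|z\|\le R\}.
\]
For $J\subseteq[d]=\{1,\dots,d\}$, a subscript $J$ restricts a vector or map to those coordinates. An $s$-set is a subset of $[d]$ of size $s$. We write $Df$ for the Jacobian matrix, $\sv_k$ for the $k$-th largest singular value, and $\log^+=\max(\log,0)$. Finally, $\E_i=\E_{q_i}$ and $\KL_i=\KL[q_i\|\gamma]$.

\section{Analytic Decoder and Nonlinear Robust PCA}\label{sec:main}

We consider decoder means of the form
\begin{equation}\label{eq:dec}
f(z)=p(z)+G\big(\omega,\tanh(W_1z+b_1)\big).
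\end{equation}
Here $p$ is a polynomial map of degree at most $m$ with unrestricted coefficients. The parameter $\vartheta=(\omega,W_1,b_1)$ lies in a compact box $\Theta$, and the first layer has $h$ units. The map $G(\omega,y)$ is real-analytic on a neighborhood of the compact set on which $\omega$ is feasible and $y\in[-1,1]^h$. Either summand may be omitted.

Thus $G$ may consist of any number of layers with $\tanh$, logistic, softplus, SiLU or GELU activations. We call $(d,\kappa,m,\Theta,G)$ the \emph{architecture}, and let $P$ be the number of scalar parameters in \eqref{eq:dec}.

The VAE optimizes $f$ over an arbitrary subset $\cF$ of these maps. As in \cite{Dai}, its other parts have unlimited capacity: the $q_i$ are arbitrary Gaussians and the $\sigma_j$ are arbitrary measurable functions, subject to the floor. A \emph{near-minimizer} is a feasible solution whose cost is within $t$ of the infimum. Every global minimizer qualifies.

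The inliers are $\ell_i=g(u_i)$, where $u_i\in\R^r$ and $1\le r<d$. They lie on $\cM=g(\R^r)$. Sample $i$ is corrupted on a set $T_i\subseteq[d]$, and small dense noise is allowed as well:
\begin{equation}\label{eq:data}
x^\circ_{ij}=\begin{cases}g_j(u_i),&j\notin T_i,\\ \xi_{ij},&j\in T_i,\end{cases}
\qquad |x_{ij}-x^\circ_{ij}|\le\sqrt\alpha .
\end{equation}
Call $J\subseteq[d]$ \emph{$N$-covered} if $J\cap T_i=\emptyset$ for at least $N$ samples. We make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item We have $\kappa\ge r$, and $z\mapsto g(z_1,\dots,z_r)$ belongs to $\cF$. For every $r$-set $B$, $\det Dg_B$ is not identically zero.
\item Every $(r+1)$-set is $N$-covered.
\end{enumerate}
Let $\cI$ be the set of samples with at least $r+1$ clean entries. The other samples may be corrupted entirely.

\subsection{Main Result and Interpretation}

Ideally, $\sigma_j^2$ is of order $\alpha$ on clean entries and of order one on outliers. Likewise, if $\lambda_{i1}\le\dots\le\lambda_{i\kappa}$ are the eigenvalues of $\Sigma_i$, the first $r$ should be of order $\alpha$ and the rest of order one. We measure the total departure from these patterns by
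\[
\Es=\sum_{i\in\cI}\sum_{j=1}^d\E_i\left|\frac{\log\sigma_j^2(z)}{\log\alpha}-\one\{j\notin T_i\}\right|,
\qquad
\Ed=\sum_{i\in\cI}\sum_{k=1}^\kappa\left|\frac{\log\lambda_{ik}}{\log\alpha}-\one\{k\le r\}\right|.
\]
These are sums over samples, with no normalization by $n$.

To compare manifolds we use their equations. A \emph{test function} is a polynomial on $\R^d$. If the summand $p$ is omitted from \eqref{eq:dec}, it may be any real-analytic function on $\R^d$. Put
\begin{equation}\label{eq:const}
\Lambda=3d(d+1)(m+1)P+1,\qquad C_0=6d^2\Lambda .
\end{equation}

\begin{theorem}\label{thm:main}
There is an $N_0$, depending only on the architecture, with the following property. Assume (A1) and (A2) with $N\ge N_0$. Let $\cQ$ be a finite set of test functions, each depending only on the coordinates in some $N$-covered set.

For Lebesgue-almost every $(u,\xi)\in\R^{rn}\times\R^{dn}$ there are $\bar\alpha,c>0$ such that, for all $\alpha\in(0,\bar\alpha]$ and all data \eqref{eq:data}, every near-minimizer $(\hat f,\sigma,\{q_i\})$ satisfies the following.
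\begin{enumerate}[label=(\roman*)]
\item $\Es\le C_0$.
\item $\Ed\le C_0$, and on $\cB$ every $(r+1)\times(r+1)$ minor of $D\hat f$ has absolute value at most $\alpha^{1/2-C_1/N}$.
\item If $Q\in\cQ$ vanishes on $\cM$, then $\sup_{\cB}|Q\circ\hat f|\le\alpha^{1/2-C_1/N}$. Otherwise $\sup_{\cB}|Q\circ\hat f|\ge c$.
\end{enumerate}
The constant $C_1$ depends only on the architecture and $\cQ$. It depends on polynomial members of $\cQ$ only through their degrees.
\end{theorem}

We comment on the meaning and scope of this statement.
\begin{itemize}
\item Draw $z\sim q_i$ and declare entry $j$ an outlier when $\sigma_j^2(z)>\sqrt\alpha$. By (i), the expected number of misclassified entries over all of $\cI$ is at most $2C_0$. By (ii), all but at most $2C_0$ samples in $\cI$ have exactly $r$ encoder eigenvalues below $\sqrt\alpha$.

\item Part (iii) is the nonlinear counterpart of equality of column spaces. The ball $\cB$ exhausts $\R^\kappa$ as $\alpha\to0$, so the conclusion covers newly generated points as well as reconstructions. In particular, the higher-dimensional solutions studied in \cite{Koehler} cannot be near-minimizers in our setting.

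\item There are finitely many support patterns, so the sets $T_i$ may be chosen after seeing $(u,\xi)$. No incoherence bound is needed. Independent corruption at any fixed rate $\pi<1$ satisfies (A2) with $N=\frac12(1-\pi)^{r+1}n$, with probability tending to one as $n$ grows.

\item The number $r+1$ in the definition of $\cI$ cannot be lowered. Even for a known subspace, a sample with $r$ clean entries is explained equally well by declaring any other $r$ entries clean.

\item For purely polynomial decoders one can take $N_0=6(dm+3)\Lambda$. The theorem also holds when the $\Sigma_i$ are required to be diagonal, because the comparison solution in its proof has that form.
\end{itemize}

\subsection{Restoration of the Corrupted Entries}

Locating an outlier does not by itself reveal the value it replaced. For that, the clean coordinates must determine the others. Call $\cM$ \emph{$s$-solvable} if, for every $s$-set $B$ and every $j\notin B$, there are test functions $a,b$ of $y_B$ such that
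\begin{equation}\label{eq:rel}
a(y_B)\,y_j-b(y_B)=0\quad\text{on }\cM,
\end{equation}
with $a$ not identically zero on $\cM$.

\begin{corollary}\label{cor:restore}
In Theorem~\ref{thm:main}, suppose that $\cM$ is $s$-solvable and every $(s+1)$-set is $N$-covered. Let $\cQ$ consist of the relations \eqref{eq:rel}, and fix $\tau\in(C_1/N,1/2)$. For almost every $(u,\xi)$ and all small $\alpha$, every near-minimizer satisfies
\[
\sum_{i\in\cI:\ d-|T_i|\ge s}q_i\Big(\|\hat f(z)-\ell_i\|>\alpha^{1/2-\tau}\Big)\le\frac{C_0}{\tau}.
\]
\end{corollary}

For large $N$, the accuracy therefore approaches the permitted noise level $\alpha^{1/2}$.

A subspace satisfying (A1) is $r$-solvable. More generally, suppose that $\cM$ lies in an algebraic set of dimension $r$. The coordinates of $g$ then generate a field of transcendence degree $r$. By the primitive element theorem, $r+1$ generic linear combinations of them generate the same field. Hence $\cM$ is $(r+1)$-solvable after a generic linear change of output coordinates. This applies to every polynomial $g$. It also applies to one-hidden-layer $\tanh$ networks of any width with rational input weights, whose outputs are rational functions of $r$ exponentials. In both cases the inlier matrix may have full rank.

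\section{Affine Decoder Revisited}\label{sec:affine}

A nonlinear decoder can lower its cost by placing critical points at a few training samples. An affine decoder has no such option, and the exceptional samples disappear.

\begin{corollary}\label{cor:affine}
Let $\cF=\{z\mapsto Wz:W\in\R^{d\times\kappa}\}$ with $\kappa\ge r$, and let $g(u)=Uu$, where all $r\times r$ minors of $U$ are nonzero. There are constants $N_1,C_2$, depending only on $d$ and $\kappa$, such that the following holds for almost every $(u,\xi)$ under (A2) with $N\ge N_1$.

As $\alpha\to0$, solutions with cost within $o(t)$ of the infimum eventually satisfy
\[
\|\Pi\hat W\|\le\alpha^{1/2-C_2/N},\qquad \sv_r(\hat W)\ge1/t,
\]
where $\Pi$ is the orthogonal projector onto $\mathrm{span}[U]^\perp$. For every $i\in\cI$, with $q_i$-probability tending to one,
\[
\{j:\sigma_j^2(z)>\sqrt\alpha\}=T_i
\qquad\text{and}\qquad
\|\hat Wz-\ell_i\|\le\alpha^{1/2-C_2/N}.
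\]
\end{corollary}

For generic data, this gives the two conclusions of \cite{Dai} in limiting form, with a rate and with tolerance for noise and inexact optimization. The statement in \cite{Dai} asserts exact equalities at positive $\alpha$, which we do not claim. Its proof examines fixed competing solutions as $\alpha\to0$. Our estimates are uniform over competitors that vary with $\alpha$.

\section{Degeneracies Beyond the Main Result}\label{sec:degen}

The next result explains three features of Theorem~\ref{thm:main}. All of its examples have $r=1$, $g(u)=u\one$ with $\one$ the all-ones vector, and no dense noise. In (b) and (c), $d=3$, $\kappa=2$, one third of the samples have $T_i=\{1\}$, and the rest are clean. Thus (A2) holds there with $N=2n/3$.

\begin{proposition}\label{prop:degen}
The following statements hold for all sufficiently small $\alpha$.
\begin{enumerate}[label=(\alph*)]
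\item Let $d=2$ and $\kappa=1$, with no corruptions. Let $\cF$ consist of all polynomial maps of degree at most $2k+1$, so that $P=4k+4$. If $n\ge k$, every near-minimizer has $\Es+\Ed\ge P/8-2$.
\item Suppose that all $u_i\ne0$ and the outliers are $\xi_{i1}=u_i+1$. Then the true decomposition uniquely solves \eqref{eq:rpca}. Yet if $\cF$ consists of all polynomial maps of degree at most $7$, every near-minimizer has $\Es+\Ed\ge n/12-2$.
\item Suppose that the outliers satisfy $\xi_{i1}>u_i$. For the decoders $f(z)=z_1\one+\theta\max(z_2,0)e_1$, $\theta\in[0,1]$, there is a solution within $O(\log t)$ of the infimum that has $\sigma_j^2\equiv\alpha$ for all $j$. It is a near-minimizer with $\Es=n/3$.
\end{enumerate}
\end{proposition}

Part (a) shows that the error allowance must grow with the size of the decoder. It is a fixed-capacity version of the memorization example in \cite[Section 4]{Dai}. Part (b) shows that a nonlinear decoder can profit from structure in the outlier values, even when RPCA has a unique solution. Part (c) realizes the tie described in the introduction on a set of data of positive measure.

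\section{Discussion}\label{sec:disc}

The connection between the VAE and RPCA extends to deep analytic decoders. Such a decoder cannot be nearly $r$-dimensional on a substantial part of latent space without being nearly $r$-dimensional throughout $\cB$. The clean entries force the first property. The second then leaves the decoder variance as the only means of explaining most outliers.

Several limitations remain. Our bound on $N_0$ for networks is not effective, and we have not optimized the powers of $d$ in $C_0$. Restoring corrupted values requires equations for $\cM$, although locating them does not. Pruning is proved for the Jacobian and the encoder covariance, and not for individual first-layer columns as hypothesized in \cite{Dai}. Proposition~\ref{prop:degen}(c) does not settle the behavior of exact minimizers for ReLU networks. Finally, we say nothing about whether a training algorithm reaches a near-minimizer.

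\appendix

\section{Two Geometric Lemmas}

In this appendix $R\ge1$ is arbitrary, $\cB$ is the ball of radius $R$, and $\mathrm{vol}$ is Lebesgue measure.

The first lemma is an inequality of Remez type. We use the reduction to a ray of Brudnyi and Ganzburg \cite{BG}. The idea of obtaining a linear differential equation from an ascending chain is taken from Novikov and Yakovenko \cite{NY}.

\begin{lemma}\label{lem:remez}
Let $H_1,\dots,H_l$ be polynomials in $z$ whose coefficients are analytic in $(\vartheta,y)$ near $\Theta\times[-1,1]^h$. There are constants $\nu,C$ such that every function
\[
F(z)=\sum_k c_kH_k\big(z,\vartheta,\tanh(W_1z+b_1)\big),\qquad c\in\R^l,\ \vartheta\in\Theta,
\]
satisfies
\[
\sup_{\cB}|F|\le e^{CR}\eta^{-\nu}\sup_E|F|
\]
whenever $E\subseteq\cB$ is measurable and $\mathrm{vol}(E)\ge\eta$, with $0<\eta\le1$. For polynomials $F$ of degree at most $k$, one can take $\nu=k$.
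\end{lemma}

Expanding products shows that the lemma applies to all minors of $Df$, and to $Q\circ f$ for a test function $Q$. The coefficients of $p$, and those of a polynomial $Q$, enter only through $c$. The constants are therefore uniform over \eqref{eq:dec}.

\begin{proof}
Normalize $\|c\|=1$ and put $H=\sum_kc_kH_k$. Differentiation along a unit vector $v$ is represented by the derivation
\[
\mathcal D=v\cdot\nabla_z+\sum_{a=1}^h(W_1v)_a(1-y_a^2)\,\partial_{y_a}.
\]
The variables $(c,\vartheta,v,y)$ range over a compact set. At each of its points, the ring of analytic germs in these variables is Noetherian. Polynomials in $z$ of bounded degree form a finitely generated module over this ring, and $\mathcal D$ preserves that module. The chain of submodules generated by $H,\mathcal DH,\dots$ therefore stabilizes. Locally we obtain
\[
\mathcal D^{\nu+1}H=\sum_{k\le\nu}a_k\mathcal D^kH,
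\]
with analytic $a_k$ that do not depend on $z$. Applying $\mathcal D$ gives an identity of this form for every larger $\nu$.

A finite cover now yields $\nu$ and $A\ge1$ such that every restriction $\varphi(s)=F(z_0+sv)$ satisfies
\[
|\varphi^{(\nu+1)}(s)|\le A\,M(s),\qquad M(s)=\max_{k\le\nu}|\varphi^{(k)}(s)|,\qquad s\in\R.
\]
For polynomials of degree at most $\nu$ this is immediate. Gr\"onwall's inequality gives $M(s)\le e^{A|s-s'|}M(s')$.

Fix $z_0\in\cB$. By polar coordinates about $z_0$, there is a direction $v$ for which $E'=\{s\in[0,2R]:z_0+sv\in E\}$ has length at least $C^{-1}\eta R^{1-\kappa}$. Some interval $I=[s_0,s_0+1/(4A)]$ with $s_0\in[0,2R]$ then meets $E'$ in a set of length $a\ge C^{-1}\eta R^{-\kappa}$.

Choose $k\le\nu$ with $|\varphi^{(k)}(s_0)|=M(s_0)$. This derivative varies by at most $\frac14e^{1/4}M(s_0)$ on $I$, so $|\varphi^{(k)}|\ge M(s_0)/2$ there. Greedily choose $k+1$ points of $E'\cap I$ at mutual distances at least $a/(2\nu+2)$. The divided difference of $\varphi$ at these points equals $\varphi^{(k)}(\zeta)/k!$ for some $\zeta\in I$. Hence $M(s_0)\le Ca^{-\nu}\sup_E|F|$. Since $|F(z_0)|\le e^{2AR}M(s_0)$, the lemma follows.
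\end{proof}

The second lemma uses the o-minimality of $\R_{\mathrm{an},\exp}$ \cite{DM}, in which the family \eqref{eq:dec} is definable. We need these standard consequences \cite{vdD}. Members of a definable family have a bounded number of connected components. Preimages can be selected definably in families. Definable sets are finite unions of $C^1$ cells, and their dimension obeys the usual formula for fibers.

Write $\Jac_J=\det(Df_JDf_J^\top)^{1/2}$. This is the Euclidean norm of the vector of $|J|\times|J|$ minors of $Df_J$, and is zero if $|J|>\kappa$. Part (c) below is a form of Yomdin's quantitative Sard theorem \cite{YC}.

\begin{lemma}\label{lem:tame}
Fix $H\ge1$. There is a constant $C$ such that the following hold for every $f$ of the form \eqref{eq:dec} and every nonempty $s$-set $J$.
\begin{enumerate}[label=(\alph*)]
\item On any line, each $f_j$ has at most $C$ monotone pieces.
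\item If $F$ is an $s\times s$ minor of $Df_J$ and $A\subseteq\cB$ is compact, then $\int_A|F|\le CR^\kappa\,\mathrm{vol}(f_J(A))$.
\item Let $0<\eta\le1$. The set of $y\in[-H,H]^s$ for which some $z\in\cB$ satisfies both $\|y-f_J(z)\|_\infty\le\eta$ and $\Jac_J(z)\le\eta$ has volume at most $CR^s\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the zero set of the derivative along the line has boundedly many components.

For (b), fix the $\kappa-s$ variables not differentiated in $F$. Preimages at which $F\ne0$ are isolated in the remaining variables, so each value has boundedly many of them. Apply the area formula, and then integrate over the fixed variables.

For (c), let $S=f_J(\{z\in\cB:\Jac_J(z)\le\eta\})$. If $s>\kappa$, then $\mathrm{vol}(S)=0$. Otherwise, definably select one such preimage of each point of $S$, obtaining $V\subseteq\cB$ with $\dim V\le s$. Almost every fiber of a projection of $V$ onto $s$ coordinates is finite, and hence has bounded cardinality. Summing the area formula over these projections shows that $V$ has $s$-dimensional measure at most $CR^s$. Thus $\mathrm{vol}(S)\le CR^s\eta$.

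Now intersect $S$ with $[-H-1,H+1]^s$ and thicken it by $[-\eta,\eta]$ in one coordinate at a time. At each stage the set meets every axis-parallel line in boundedly many intervals. Each thickening therefore adds volume at most $C\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first compute the cost of a correct solution. We then show that, for almost every dataset, no competitor can gain more than a fixed multiple of $t$ over it. This bounds the total misfit on clean entries. The geometric lemmas convert that bound into the three conclusions.

Asymptotic notation refers to $t\to\infty$. Implied constants may depend on the dataset, including $n$. They are uniform over near-minimizers and over the dense noise.

\subsection{A Candidate Solution}

Set $\cL_i^*=-(d-r-|T_i|)t$ for $i\in\cI$ and $\cL_i^*=0$ otherwise. Let $\cL^*=\sum_i\cL_i^*$.

We adapt the nearest-code construction of \cite{Dai}. We may assume that the $u_i$ are distinct. Take $f(z)=g(z_{1:r})$. When $u_i$ is the nearest code to $z_{1:r}$, put $\sigma_j(z)=\delta$ if $i\in\cI$ and $j\notin T_i$, and put $\sigma_j(z)=1$ otherwise. Give $q_i$ mean $(u_i,0)$. Its covariance is $\mathrm{diag}[\alpha I_r,I_{\kappa-r}]$ for $i\in\cI$, and $\mathrm{diag}[t^{-2}I_r,I_{\kappa-r}]$ otherwise.

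The probability of selecting the wrong code is $e^{-\Omega(t^2)}$. Since $g$ grows polynomially, this event contributes $o(1)$ by the Cauchy--Schwarz inequality. For $i\in\cI$, clean residuals have mean square $O(\alpha)$ and $\KL_i=rt+O(1)$. For $i\notin\cI$ the cost is $O(\log t)$. The candidate thus costs $\cL^*+O(\log t)$, and every near-minimizer satisfies
\begin{equation}\label{eq:upper}
\cL\le\cL^*+t+o(t).
\end{equation}

From now on we use only feasibility, \eqref{eq:upper}, and $|x_{ij}-x_{ij}^\circ|\le e\delta$. These properties hold after rounding the original $t$ up to an integer. Rounding changes bounded values of $\Es$ and $\Ed$ by $o(1)$, enlarges $\cB$, and changes powers of $\alpha$ by bounded factors. Our final bounds have room for these changes, so we assume that $t$ is an integer.

\subsection{Preliminary Bounds and Discretization}

We use the Donsker--Varadhan inequality: for $\Phi>0$,
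\begin{equation}\label{eq:dv}
\E_i\log\Phi\le\KL_i+\log\int\Phi\,d\gamma .
\end{equation}
Let $\hat\rho_{ij}(z)=\max(|x_{ij}-\hat f_j(z)|,\delta)$, and define $D_i$ by the identity in
\begin{equation}\label{eq:split}
\cL_i=\KL_i+\sum_j\E_i\log\hat\rho_{ij}+D_i,
\qquad
D_i\ge\sum_j\E_i\left|\log\frac{\sigma_j}{\hat\rho_{ij}}\right|.
\end{equation}
The inequality holds pointwise. It is clear if $\sigma_j\ge\hat\rho_{ij}$. Otherwise $\hat\rho_{ij}$ is the absolute residual, and with $v=\log(\hat\rho_{ij}/\sigma_j)>0$ it reads $\frac12e^{2v}-v\ge v$.

Thus $\cL_i\ge\KL_i-dt$, and \eqref{eq:upper} gives $\KL_i=O(t)$ for all $i$. From
\begin{equation}\label{eq:kl}
2\KL_i=\|\mu_i\|^2+\sum_k(\lambda_{ik}-1-\log\lambda_{ik})
\end{equation}
and Markov's inequality, we obtain
\begin{equation}\label{eq:tight}
\E_i\|z\|^2=O(t),\qquad\lambda_{ik}=O(t),\qquad q_i(\cB)=1-o(1).
\end{equation}

Next we bound the polynomial part $\hat p$. Since $|\cI|\ge N\ge2$, some sample has $\cL_i\le0$. For this sample, $\KL_i\le dt$ and $\E_i\log(\hat\rho_{ij}/\delta)\le dt$ for each $j$. The set $E=\{z\in\cB:\hat\rho_{ij}\le\delta^{-2d}\}$ therefore has $q_i(E)\ge1/3$. Applying \eqref{eq:dv} to $1+\one_E/\gamma(E)$ gives
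\[
\mathrm{vol}(E)\ge\gamma(E)\ge\delta^{3d}/8.
\]
As $G$ is bounded, $|\hat p_j|=O(\delta^{-2d})$ on $E$. Lemma~\ref{lem:remez} gives $\sup_{\cB}|\hat p_j|\le\delta^{-2d-3dm-o(1)}$. Hence all coefficients of $\hat p$ are eventually bounded by $\delta^{-\beta}$, where $\beta=3d(m+1)$.

Fix a grid of mesh $\delta^{d\beta}$ in this parameter region, independently of the data. It has
\[
O(\delta^{-(d+1)\beta P})=O(e^{(\Lambda-1)t})
\]
points. Let $f$ be the decoder at a grid point nearest to the parameters of $\hat f$. Then
\[
\|\hat f(z)-f(z)\|\le\delta^2(1+\|z\|)^{m+1}.
\]
On $\cB$, the entries of the two Jacobians are at most $\delta^{-\beta-o(1)}$ and differ by at most $\delta^{d\beta-o(1)}$. So on $\cB$ the two maps, and all corresponding minors, differ by at most $\delta$.

Define
\[
\rho_{ij}(z)=\max(|x^\circ_{ij}-f_j(z)|,\delta),
\qquad
w_i(z)=\max_{j\notin T_i}\rho_{ij}(z)\quad(i\in\cI).
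\]
We have $|\log(\hat\rho_{ij}/\rho_{ij})|=O(\log(2+\|z\|))$, whose expectation is $O(\log t)$ by \eqref{eq:tight}. Both parts of \eqref{eq:split} therefore hold with $\rho$ in place of $\hat\rho$, up to $o(t)$.

\subsection{A Property of Almost Every Dataset}

By (A1) and analyticity, almost all of $\R^r$ is covered by countably many closed cubes on which every $g_B$, $|B|=r$, is injective with nonvanishing Jacobian. It suffices to prove the theorem almost surely when the $u_i$ are uniform on such cubes, the $\xi_{ij}$ are uniform on a bounded interval, and all are independent. Let $K$ be the union of the $n$ chosen cubes.

Call $J$ \emph{free for $i$} if $|J\setminus T_i|\le r$. In this case $x^\circ_{i,J}$ has bounded support and a bounded density.

Put $\varepsilon=3\Lambda/N$. For each grid decoder $f$ and each nonempty $J\subseteq[d]$, let
\[
A_J=\{z\in\cB:\mathrm{dist}_\infty(f_J(z),g_J(K))\le\delta^{1-\varepsilon}\},
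\qquad
\psi=1+\sum_{J:\,\gamma(A_J)>0}\frac{\one_{A_J}}{\gamma(A_J)}.
\]
For a fixed grid decoder, these objects do not depend on the random data, and $\int\psi\,d\gamma\le2^d$. With $J$ ranging over the nonempty sets free for $i$, define
\[
Z_i=\int\psi\sum_J\prod_{j\in J}\frac1{\min(\rho_{ij},1)}\,d\gamma,
\qquad
Y_i=\max_J\ \sup_{z\in\cB}\ \frac1{\max_{j\in J}\rho_{ij}(z)+\Jac_J(z)}.
\]
The integral of $1/\min(\max(|y-a|,\delta),1)$ over a bounded interval is $O(t)$, uniformly in $a$. So $Z_i$ has expectation $O(t^d)$ over the data. Also $Y_i\le1/\delta$, and Lemma~\ref{lem:tame}(c) gives $\Pr(Y_i>y)=O(R^d/y)$ for $y\ge1$. So $Y_i$ has expectation $O(R^dt)$.

By independence, $\prod_i(1+Z_i+Y_i)$ has expectation $t^{O(1)}$. We now apply Markov's inequality and a union bound over the grid, as is standard for likelihood estimators \cite{BC}. The probability that the product exceeds $e^{\Lambda t}$ at some grid point is at most $t^{O(1)}e^{-t}$. This is summable in $t$. By the Borel--Cantelli lemma, almost surely, for all large $t$ and every grid decoder,
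\begin{equation}\label{eq:generic}
\sum_i\log(1+Z_i+Y_i)\le\Lambda t .
\end{equation}
Fix such a dataset, and again let $f$ be the grid decoder nearest to $\hat f$.

\subsection{Comparison with the Candidate}

For $i\in\cI$, define the nonnegative quantity
\[
\Gamma_i=D_i+\E_i\Big[\log\psi+\log\frac{w_i}\delta+\sum_{j\in T_i}\log^+\rho_{ij}\Big].
\]
For each $z$, choose a clean $r$-set $B$ that omits an index attaining $w_i(z)$. The set $B\cup T_i$ is free for $i$, and
\[
\sum_j\log\rho_{ij}+\sum_{j\in B\cup T_i}\log\frac1{\min(\rho_{ij},1)}
\ \ge\ \cL_i^*+\log\frac{w_i}\delta+\sum_{j\in T_i}\log^+\rho_{ij}.
\]
Apply \eqref{eq:dv} to the integrand of $Z_i$ and use \eqref{eq:split}. This gives
\[
\Gamma_i\le\cL_i-\cL_i^*+\log Z_i+o(t).
\]
For $i\notin\cI$, the set $[d]$ is free, and the same argument gives $0\le\cL_i+\log Z_i+o(t)$. Combining these inequalities with \eqref{eq:upper} and \eqref{eq:generic}, we find for large $t$ that
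\begin{equation}\label{eq:master}
\sum_{i\in\cI}\Gamma_i\le2\Lambda t,
\qquad
\sum_{i\in\cI}(\cL_i-\cL_i^*)\le2\Lambda t .
\end{equation}

\subsection{Rank and Equations of the Decoder}

Let $J$ be nonempty and $N$-covered. It is clean in at least $N$ samples of $\cI$. This is immediate if $|J|>r$, and otherwise follows by enlarging $J$ and using (A2). We claim that
\begin{equation}\label{eq:mass}
\mathrm{vol}(A_J)\ge\gamma(A_J)\ge\delta^\varepsilon .
\end{equation}
For each of these samples, $\log(w_i/\delta)\ge\varepsilon t$ on $\cB\setminus A_J$. If $\gamma(A_J)<\delta^\varepsilon$, then also $\log\psi\ge\varepsilon t$ almost everywhere on $A_J$. By \eqref{eq:tight} we would obtain
\[
\sum_{i\in\cI}\Gamma_i\ge(1-o(1))N\varepsilon t=(3-o(1))\Lambda t,
\]
contradicting \eqref{eq:master}.

Let $\nu$ be an exponent in Lemma~\ref{lem:remez} that is valid for all minors of $Df$, and set
\[
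N_0=6(\nu+3)\Lambda,\qquad\text{so that}\quad(\nu+3)\varepsilon\le\tfrac12 .
\]
Take $|J|=r+1$. The set $g_J(K)$ is a Lipschitz image of a bounded subset of $\R^r$, so $\mathrm{vol}(f_J(A_J))=O(\delta^{1-\varepsilon})$. For any minor $F$ of $Df_J$ of order $r+1$, Lemma~\ref{lem:tame}(b) gives $\int_{A_J}|F|\le\delta^{1-\varepsilon-o(1)}$.

By \eqref{eq:mass} and Markov's inequality, $|F|\le\delta^{1-2\varepsilon-o(1)}$ on a set of volume at least $\delta^\varepsilon/2$. Since $e^{CR}=\delta^{-o(1)}$, Lemma~\ref{lem:remez} yields
\begin{equation}\label{eq:jac}
\sup_{\cB}\Jac_J\le\delta^{1-(\nu+2)\varepsilon-o(1)}\le\delta^{1/2}
\qquad(|J|=r+1).
\end{equation}
The minors of $D\hat f$ obey the same bound.

Now let $Q\in\cQ$ depend only on an $N$-covered set $J$. If $Q$ vanishes on $\cM$, then $|Q\circ\hat f|=O(\delta^{1-\varepsilon})$ on $A_J$. Let $\nu'\ge\nu$ be an exponent valid for all $Q\circ\hat f$, $Q\in\cQ$. By \eqref{eq:mass} and Lemma~\ref{lem:remez},
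\[
\sup_{\cB}|Q\circ\hat f|\le\delta^{1-(\nu'+1)\varepsilon-o(1)}.
\]
Thus $C_1=2(\nu'+3)\Lambda$ works in both (ii) and (iii).

If $Q$ does not vanish on $\cM$, then almost surely all $Q(\ell_i)$ are nonzero. One of the $N$ samples clean on $J$ has $\Gamma_i\le2\Lambda t/N\le t/9$. It therefore has a point $z\in\cB$ with $w_i(z)\le\delta^{1/2}$. At this point $Q(\hat f(z))=Q(\ell_i)+o(1)$, which completes (iii).

\subsection{The Outlier Supports}

Fix $i\in\cI$ and $j\in T_i$, and let $B$ be a clean $r$-set. The set $B\cup\{j\}$ is free for $i$. By \eqref{eq:jac}, on $\cB$ we have $Y_i\ge(w_i+\rho_{ij}+\delta^{1/2})^{-1}$. It follows that on $\cB$,
\begin{equation}\label{eq:out}
\log^+\frac1{\rho_{ij}}\le2\log\frac{w_i}\delta+2\log(1+Y_i)+O(1).
\end{equation}
Indeed, if $w_i>\delta^{1/2}$, the first term on the right exceeds $t$. If $w_i\le\delta^{1/2}$ and $\rho_{ij}\le1$, then $w_i+\rho_{ij}+\delta^{1/2}\le3\rho_{ij}^{1/2}$. The left side of \eqref{eq:out} is always at most $t$, so the complement of $\cB$ contributes $o(t)$ to its expectation.

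For clean $j$, we have $0\le\log\rho_{ij}+t\le\log(w_i/\delta)$. Therefore
\[
\Delta_i:=D_i+\sum_j\E_i\big|\log\rho_{ij}+t\one\{j\notin T_i\}\big|
\le2d\,\Gamma_i+2d\log(1+Y_i)+o(t).
\]
By \eqref{eq:generic} and \eqref{eq:master},
\begin{equation}\label{eq:delta}
\sum_{i\in\cI}\Delta_i\le(6d\Lambda+o(1))t .
\end{equation}
The inequality in \eqref{eq:split} gives $t\,\Es\le\sum_{i\in\cI}\Delta_i+o(t)$. This proves (i).

\subsection{The Encoder Covariances}

Fix $i\in\cI$, and let $v$ be a unit eigenvector of $\Sigma_i$ with eigenvalue $\lambda$. Conditional on the orthogonal coordinates, the coordinate of $z$ along $v$ has density at most $\lambda^{-1/2}$. On $\cB$ we have $|x^\circ_{ij}-f_j|\le\delta^{-\beta-1}$. Changing variables on each monotone piece from Lemma~\ref{lem:tame}(a) gives
\[
\E_i\left[\one_{\cB}\frac{\sqrt\lambda\,|\partial_vf_j|}{\rho_{ij}}\right]
\le C\int_{|y|\le\delta^{-\beta-1}}\frac{dy}{\max(|y|,\delta)}=O(t).
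\]
Hence there is an event $E_i\subseteq\cB$, with $q_i(E_i)=1-o(1)$, on which $\|\Sigma_i^{1/2}\nabla f_j\|\le t^2\rho_{ij}$ for all $j$.

Let $B$ be a clean $r$-set. On $E_i$, the Cauchy--Binet formula and Hadamard's inequality give
\[
(\lambda_{i1}\cdots\lambda_{ir})^{1/2}\Jac_B
\le\det(Df_B\Sigma_iDf_B^\top)^{1/2}\le(t^2w_i)^r .
\]
Put $V_i=\sum_{k\le r}\log(\sqrt{\lambda_{ik}}/\delta)$. The floor and \eqref{eq:tight} imply $0\le V_i\le rt+o(t)$, so $\delta\le e^{-V_i/r+o(t)}$. Consequently, on $E_i$,
\[
\frac1{Y_i}\le w_i+\Jac_B\le(w_i/\delta)^r\,e^{-V_i/r+o(t)}.
\]
Take logarithms and integrate over $E_i$ to obtain $V_i\le r\log(1+Y_i)+r^2\Gamma_i+o(t)$. Thus
\begin{equation}\label{eq:V}
\sum_{i\in\cI}V_i\le(3r^2\Lambda+o(1))t .
\end{equation}

Let $a_{ik}=\log\lambda_{ik}/\log\alpha$, so that $-o(1)\le a_{ik}\le1$. By \eqref{eq:kl} and \eqref{eq:split},
\[
t\Big(\sum_ka_{ik}-r\Big)\le\KL_i-rt+O(1)\le\cL_i-\cL_i^*+\Delta_i+o(t).
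\]
Moreover,
\[
\sum_k|a_{ik}-\one\{k\le r\}|=\frac{2V_i}t+\Big(\sum_ka_{ik}-r\Big)+o(1).
\]
Sum over $\cI$ and use \eqref{eq:master}, \eqref{eq:delta} and \eqref{eq:V}. We get
\[
\Ed\le(6r^2+6d+2)\Lambda+o(1).
\]
Since $1\le r\le d-1$, this is eventually smaller than $C_0$. The proof is complete. \qed

\section{Proof of Corollary~\ref{cor:restore}}

For each sample in the sum, choose a clean $s$-set $B$. For almost every $u_i$, all the coefficients $a(\ell_{i,B})$ in \eqref{eq:rel} are nonzero.

If $z\in\cB$ and $w_i(z)\le\delta^{1-\tau}$, then $\hat f_B(z)=\ell_{i,B}+O(\delta^{1-\tau})$. Applying Theorem~\ref{thm:main}(iii) to \eqref{eq:rel} and dividing by $a(\hat f_B(z))$ gives
\[
\|\hat f(z)-\ell_i\|=O\big(\alpha^{1/2-\tau/2}+\alpha^{1/2-C_1/N}\big)=o(\alpha^{1/2-\tau}).
\]
By Markov's inequality and \eqref{eq:tight}, the two conditions on $z$ fail with $q_i$-probability at most $\Gamma_i/(\tau t)+o(1)$. By \eqref{eq:master}, these probabilities sum to at most $2\Lambda/\tau+o(1)$. \qed

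\section{Proof of Corollary~\ref{cor:affine}}

The linear relations on $(r+1)$-sets span $\mathrm{span}[U]^\perp$. Theorem~\ref{thm:main}(iii) therefore gives $\|\Pi\hat W\|=O(\alpha^{1/2-C_1/N})$. Take $C_2=2C_1$ and $N_1=\max(N_0,\,8C_1,\,8C_0+r)$.

Apply Corollary~\ref{cor:restore} with $s=r$ and $\tau=1/4$. At least $r$ samples have a point $z_i\in\cB$ with $\hat Wz_i=Uu_i+o(1)$. Almost surely, any $r$ of the $u_i$ are linearly independent. It follows that $\sv_r(\hat W_B)=\Omega(1/R)$ for every $r$-set $B$, where $\hat W_B$ consists of the rows in $B$. This proves the two claims about $\hat W$.

It also shows that $\hat W_Bz$ has density $O(R^r)$ under $\gamma$, as do its marginals. Hence
\[
\int\sum_{|B|=r}\prod_{j\in B}\frac1{\min(\hat\rho_{ij},1)}\,d\gamma=t^{O(1)}.
\]
Let $B(z)$ index the $r$ smallest values of $\hat\rho_{ij}(z)$. By \eqref{eq:dv} and \eqref{eq:split},
\begin{equation}\label{eq:aff}
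\cL_i\ge D_i+\E_i\sum_{j\notin B(z)}\log\hat\rho_{ij}-o(t).
\end{equation}

If an $(r+1)$-set $J$ meets $T_i$, it is free for $i$. Then $x^\circ_{i,J}$ almost surely lies outside the hyperplane $\mathrm{span}[U_J]$. On $\cB$, the vector $\hat W_Jz$ is within $o(1)$ of that hyperplane. So there is $c'>0$ such that, for $z\in\cB$, the set $S(z)=\{j:\hat\rho_{ij}(z)<c'\}$ either has at most $r$ elements or is disjoint from $T_i$.

If $|S(z)|\le r$, the sum in \eqref{eq:aff} is at least $-O(1)$. Otherwise $i\in\cI$, the set $B(z)$ is clean, and the sum is at least $\cL_i^*+\Psi_i(z)-O(1)$, where
\[
\Psi_i=\max_{j\notin T_i}\log(\hat\rho_{ij}/\delta)+\sum_{j\in T_i}|\log\hat\rho_{ij}|.
\]
Outside $\cB$ the sum is at least $-dt$. Therefore $\cL_i\ge-o(t)$ for $i\notin\cI$. For $i\in\cI$ we have $\cL_i^*\le-t$, and so
\[
\cL_i-\cL_i^*\ge D_i+\E_i\big[\one_{\cB}\min(t,\Psi_i)\big]-o(t).
\]

By hypothesis and the candidate solution, $\cL\le\cL^*+o(t)$. Hence for each $i\in\cI$, $D_i=o(t)$ and $\Psi_i/t\to0$ in $q_i$-probability. With \eqref{eq:split}, this gives the support statement. It also shows that the clean coordinates of $\hat Wz-\ell_i$ are at most $\delta^{1-o(1)}$ with probability tending to one. These coordinates determine a point of $\mathrm{span}[U]$ linearly, and $\|\Pi\hat Wz\|=O(R\alpha^{1/2-C_1/N})$ on $\cB$. The reconstruction bound follows. \qed

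\section{Proof of Proposition~\ref{prop:degen}}

In these examples every sample belongs to $\cI$. Dropping the squared residuals from \eqref{eq:cost} and using \eqref{eq:kl} gives, for every feasible solution,
\begin{equation}\label{eq:lower}
\cL\ge\cL^*-t(\Es+\Ed)-n\kappa/2 .
\end{equation}
All the solutions constructed below use $\sigma_j\equiv\delta$.

\medskip\noindent\textbf{Part (a).}
By Hermite interpolation, there is a monic polynomial $\varphi$ of degree $2k+1$ with $\varphi(i)=u_i$ and $\varphi'(i)=0$ for $1\le i\le k$. It maps $\R$ onto $\R$. Take $f=\varphi\one$.

For $i\le k$, let $q_i$ have mean $i$ and variance $\sqrt\alpha$. For the other samples, center $q_i$ at a preimage of $u_i$ and use variance $\alpha$. All residuals have mean square $O(\alpha)$. The first $k$ samples have $\KL_i=t/2+O(1)$, and the others have $\KL_i=t+O(1)$. The cost is $\cL^*-kt/2+O(1)$. By \eqref{eq:lower}, every near-minimizer has
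\[
\Es+\Ed\ge k/2-1-o(1)\ge P/8-2.
\]

\medskip\noindent\textbf{Part (b).}
The true decomposition has value $4n/3$ in \eqref{eq:rpca}. Rank zero, or rank at least two, costs at least $2n$. A rank-one matrix with column space other than $\mathrm{span}[\one]$ must alter every clean column, and so costs at least $5n/3$. Within $\mathrm{span}[\one]$, every column has a unique sparsest correction. This proves uniqueness.

Let $\varphi(y)=140\int_0^yv^3(1-v)^3\,dv$. Then $\varphi(0)=0$ and $\varphi(1)=1$, and the first three derivatives vanish at both points. Take
\[
f(z)=z_1\one+\varphi(z_2)e_1,
\qquad
q_i=\mathcal N\big((u_i,|T_i|),\ \mathrm{diag}[\alpha,\alpha^{1/4}]\big).
\]
All residuals have mean square $O(\alpha)$, and $\KL_i=5t/4+O(1)$. The cost is $-7nt/4+O(1)$, whereas $\cL^*=-5nt/3$. The difference is $nt/12+O(1)$, and \eqref{eq:lower} gives the claim.

\medskip\noindent\textbf{Part (c).}
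For a corrupted sample write $s_i=\xi_{i1}-u_i>0$. Take $\theta=1$. Use $q_i=\mathcal N((u_i,s_i),\alpha I)$ for corrupted samples and $q_i=\mathcal N((u_i,-1),\mathrm{diag}[\alpha,t^{-2}])$ for clean ones. All residuals have mean square $O(\alpha)$. The respective costs are $-t+O(1)$ and $-2t+O(\log t)$, which sum to $\cL^*+O(\log t)$.

It remains to bound the infimum from below. For any $\theta$, \eqref{eq:dv} and \eqref{eq:split} give
\[
\cL_i\ge-\log I_i,\qquad I_i=\int\hat\rho_{i1}^{-1}\hat\rho_{i2}^{-2}\,d\gamma,
\]
where $\hat\rho_{i2}=\max(|u_i-z_1|,\delta)$. Note that $\int\hat\rho_{i2}^{-1}d\gamma=O(t)$ and $\int\hat\rho_{i2}^{-2}d\gamma=O(1/\delta)$. For a clean sample, this gives $I_i=O(t/\delta^2)$.

For a corrupted sample, the region where $\hat\rho_{i1}\ge s_i/3$ or $\hat\rho_{i2}\ge s_i/3$ contributes $O(1/\delta)$. On the remaining region $\theta z_2\ge s_i/3$, so the Gaussian density of $z_2$ is at most $1/z_2\le3\theta/s_i$. After substituting $y=\theta z_2$, the integral of $\hat\rho_{i1}^{-1}$ over $z_2$ is $O(t)$, uniformly in $\theta$ and $z_1$. Thus $I_i=O(t/\delta)$.

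Every feasible solution therefore costs at least $\cL^*-O(\log t)$, as required. \qed

\end{document}
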